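# Value Functions of Supermodular Optimization Problems with Three Parameters Have No Local Characterization and Are NP-Hard to Recognize

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider maximizing a concave and supermodular function over a closed convex sublattice subject to $Ay=x$, where $A$ is non-negative. Chen, Hu and He showed that the optimal value is concave and supermodular when $x$ has two components. Among polyhedral functions, this describes the possible value functions exactly. We show that no comparable description exists when $x$ has three components. For each planar graph and integer $N\ge2$, we construct a concave function of three variables that is a value function if and only if the fractional chromatic number of the graph is at most $N$. Consequently, for every $k$, some function that is not a value function agrees near any $k$ points with a convolution of two $L^\natural$-concave functions. Moreover, recognizing polyhedral value functions is NP-hard, and deciding whether a linear inequality holds for the conjugates of all value functions is coNP-hard. With two parameters, both problems are solvable in polynomial time.

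**Key words:** supermodularity, parametric optimization, $L^\natural$-concavity, fractional coloring, computational complexity

## 1. Introduction

Structural analysis of dynamic programs relies on properties that survive optimization. The classical example is that maximizing a supermodular function over some of its variables, on a sublattice, leaves a supermodular function (Topkis 1998, Theorem 2.7.6). Chen et al. (2013) obtained a result of this kind for the nonlattice problem

$$f(x)=\max_y\{g(y): Ay=x,\ y\in D\}.\tag{1}$$

Here $A$ is a non-negative $m\times n$ matrix, $D$ is a nonempty closed convex sublattice of $\Re^n$, $g$ is concave and supermodular on $D$, and the maximum is attained whenever the problem is feasible. We call any such $f$, for any $n$, a *value function with $m$ parameters*. The choice $A=[I\ \cdots\ I]$ covers the *convolution*

$$f(x)=\max\{f_1(y^1)+\cdots+f_N(y^N): y^1+\cdots+y^N=x\}\tag{2}$$

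of concave and supermodular functions on closed convex sublattices.

Chen et al. proved that value functions with two parameters are concave and supermodular. This conclusion cannot be strengthened, because $A=I$ reproduces any $g$. They also gave a convolution of two $L^\natural$-concave functions on $\Re^3$ that is not supermodular, and raised the problem of extending their results to more parameters.

This paper examines how far such an extension can go. One would like a replacement for supermodularity that holds for every value function with three parameters and, as in the plane, loses nothing. Our main result, Theorem 1, shows that such a property must determine whether a given planar graph has a fractional coloring of prescribed integer weight. We give three applications.

The first concerns the form that a characterization could take. Concavity compares values at three points, supermodularity compares values at four, and a differential inequality inspects a neighborhood of one. We show that no family of conditions, each inspecting small neighborhoods of at most $k$ points, characterizes value functions with three parameters. This holds for every $k$, even if the conditions are nonlinear or also inspect the conjugate function.

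The second concerns recognition. Deciding whether the concave envelope of an explicit table is a value function takes polynomial time for $m=2$ and is NP-hard for $m=3$.

The third concerns proposed preservation properties. Deciding whether a given linear inequality holds for the conjugates of all value functions takes polynomial time for $m=2$ and is coNP-hard for $m=3$.

All three negative results persist for every class that lies between the convolutions of three $L^\natural$-concave functions and the class of all value functions. They therefore apply already to a fixed $3\times9$ matrix $A$.

The closest work is Chen et al. (2021), who characterize the constraint structures that preserve supermodularity under various assumptions on the objective. Long et al. (2024) give related conditions for linear recourse problems. These papers keep the conclusion and restrict the constraints, whereas we keep the constraints and ask for the strongest conclusion. One conclusion valid in every dimension is supermodularity of the conjugate, which follows from Topkis's theorem. It is closely related to the exchange conditions of Quah (2007) and Dziewulski and Quah (2024). Example 1 shows that it does not characterize value functions. For sets, Moriguchi and Murota (2021) describe the inequalities defining a Minkowski sum of two $L^\natural$-convex sets.

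Two ideas from other areas are relevant. Our inequalities come from linear relations among measures of sets and their intersections, the subject of Pitowsky's (1991) work on correlation polytopes. Our first application is similar in spirit to Weil's (1977) theorem that zonoids have no local characterization.

Section 2 proves the main result, Section 3 presents the applications, and Section 4 concludes. Proofs not given in the text are in the appendix.

We use the following notation. The vector of ones is $e$, the unit vectors are $e_i$, and $\wedge,\vee$ denote componentwise minimum and maximum. We write $|x|$ for the componentwise absolute value, $\|x\|$ for the Euclidean norm, and $t^+=\max\{t,0\}$. Concave functions equal $-\infty$ outside their domains. A function is *supermodular* if $f(x)+f(\tilde x)\le f(x\wedge\tilde x)+f(x\vee\tilde x)$. A concave function with closed domain is *$L^\natural$-concave* if $f(x-te)$ is supermodular in $(x,t)$. The *conjugate* of $f$ is the convex function
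$$f^*(p)=\sup_x\{f(x)+p'x\}.$$
We call $p$ a *price*, and the conjugate of a value function a *profit function*.

For a graph $G=(V,E)$, a weight vector $w\ge0$ is *admissible* if $w(I)=\sum_{v\in I}w_v\le1$ for every independent set $I$. The *fractional chromatic number* $\chi_f(G)$ is the maximum of $w(V)$ over admissible $w$. By linear programming duality, it is also the minimum of $\sum_I\theta_I$ over weights $\theta_I\ge0$ on independent sets with $\sum_{I\ni v}\theta_I=1$ for all $v$. The empty set counts as independent.

## 2. Main results

We state the main theorem first. We then derive inequalities satisfied by all profit functions (Proposition 1), and construct the functions on which these inequalities will be tested (Lemmas 2 to 4). A small example closes the section.

**THEOREM 1.** *Fix an integer $N\ge2$. From a planar graph $G$, one can compute in polynomial time a rational table on the integer points of a box in $\Re^3$, with concave envelope $f_G$, such that the following are equivalent:*

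*(a) $\chi_f(G)\le N$;*

*(b) $f_G$ is a convolution of finitely many $L^\natural$-concave functions;*

*(c) $f_G$ is a value function;*

*(d) $f_G^*$ is a pointwise limit of profit functions.*

*If $G$ is $N$-colorable, then $N$ functions suffice in (b).*

Call $\varphi$ *finitely generated* if
$$\varphi(p)=\max_{y\in D_0}F(p,y),\qquad F(p,y)=g(y)+p'Ay,$$
where $A\ge0$ and $g$ is supermodular on a finite sublattice $D_0$. The function $F$ is jointly supermodular. Hence $\varphi$ is supermodular as well as convex, and the greatest maximizer $y(p)$ is increasing in $p$ (Topkis 1998, Sections 2.7 and 2.8).

A linear inequality in finitely many values that holds for all finitely generated functions also holds for every profit function finite at the prices involved. To see this, choose an $\varepsilon$-optimal $y\in D$ at each of these prices. The chosen points generate a finite sublattice $D_0$, and restricting to $D_0$ changes each value by at most $\varepsilon$.

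For a function $\varphi$ on $\Re^3$, define
$$\Delta^+(p)=\varphi(p+e_3)-\varphi(p),\qquad \Delta^-(p)=\varphi(p)-\varphi(p-e_3),$$
$$\Gamma(p,q)=\varphi\big((p\wedge q)+e_3\big)+\varphi(p\vee q)-\varphi(p)-\varphi(q).$$
A *path* is a sequence $\pi=(p^0,\dots,p^r)$ in which consecutive prices are comparable in the componentwise order. Put
$$\ell(\pi)=\sum_{i=1}^r\big[\Delta^+(p^{i-1}\vee p^i)-\Delta^-(p^{i-1}\wedge p^i)\big].$$
All these quantities are linear in $\varphi$. They bound certain features of the optimal solutions, whatever the number of decision variables.

**LEMMA 1.** *Let $\varphi$ be finitely generated, and let $a'$ be the third row of $A$. Then*

*(a) $\Delta^-(p)\le a'y(p)\le\Delta^+(p)$;*

*(b) $a'\big(y(p)\wedge y(q)\big)\le\Gamma(p,q)$;*

*(c) $a'|y(p)-y(q)|\le\ell(\pi)$ for every path $\pi$ from $p$ to $q$.*

*Proof:* Part (a) follows from $\varphi(p\pm e_3)\ge F(p\pm e_3,y(p))=\varphi(p)\pm a'y(p)$.

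For (b), write $y=y(p)$ and $\tilde y=y(q)$. Supermodularity of $F$ gives
$$\begin{aligned}\varphi\big((p\wedge q)+e_3\big)+\varphi(p\vee q)&\ge a'(y\wedge\tilde y)+F(p\wedge q,y\wedge\tilde y)+F(p\vee q,y\vee\tilde y)\\&\ge a'(y\wedge\tilde y)+\varphi(p)+\varphi(q).\end{aligned}$$

If $p\le q$, monotonicity and (a) give $a'|y(q)-y(p)|=a'y(q)-a'y(p)\le\Delta^+(q)-\Delta^-(p)$. Summing along a path proves (c). □

A *price diagram* of a graph $G$ consists of:

- a price $p_v$ for each vertex $v$;
- prices $\underline p,\bar p$ with $\underline p\le p_v\le\bar p$ for all $v$;
- for each edge $uv$, a path $\pi_{uv}$ from $p_u$ to some price $p_{uv}$, and a path $\pi_{vu}$ from $p_v$ to some price $p_{vu}$.

Given a diagram and weights $w$, define
$$\begin{aligned}\Lambda_w(\varphi)={}&\Delta^+(\bar p)-\Delta^-(\underline p)-\sum_{v\in V}w_v\big[\Delta^-(p_v)-\Delta^+(\underline p)\big]\\&+\sum_{uv\in E}\big[\Gamma(p_{uv},p_{vu})+\ell(\pi_{uv})+\ell(\pi_{vu})-\Delta^-(\underline p)\big].\end{aligned}\tag{3}$$

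**PROPOSITION 1.** *If $w$ is admissible, then $\Lambda_w(\varphi)\ge0$ for every profit function $\varphi$ on $\Re^3$ that is finite at the prices involved.*

*Proof:* We may assume that $\varphi$ is finitely generated. Write $y^v=y(p_v)$, $\underline y=y(\underline p)$ and $\bar y=y(\bar p)$, so that $\underline y\le y^v\le\bar y$.

Any $J\subseteq V$ becomes independent once an endpoint of each edge inside it is removed. Every weight is at most one, so
$$w(J)\le1+\#\{uv\in E:u,v\in J\}.$$
Apply this to $J=\{v:y^v_j>t\}$ and integrate over $t\in[\underline y_j,\bar y_j]$. Multiplying by $a_j\ge0$ and summing over $j$ gives
$$\sum_vw_v\,a'(y^v-\underline y)\le a'(\bar y-\underline y)+\sum_{uv\in E}a'\big((y^u\wedge y^v)-\underline y\big).\tag{4}$$
For each edge,
$$y^u\wedge y^v\le\big(y(p_{uv})\wedge y(p_{vu})\big)+|y^u-y(p_{uv})|+|y^v-y(p_{vu})|.$$
By Lemma 1(b) and (c), $a'(y^u\wedge y^v)\le\Gamma(p_{uv},p_{vu})+\ell(\pi_{uv})+\ell(\pi_{vu})$. Bounding the other terms of (4) by Lemma 1(a) yields $\Lambda_w(\varphi)\ge0$. □

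We now construct $f_G$, starting from a drawing of $G$ on a grid $B=\{0,\dots,L\}^2$. Distances in the grid are $\ell_1$ distances. A *square* is a closed unit square with corners in $B$. A *block* consists of the points of $B$ that differ from a given grid point by at most one in each coordinate. The squares containing any given point have all their corners in one block.

**LEMMA 2.** *For a planar graph $G$, one can compute in polynomial time an integer $L=O(|V|)$ and nonempty sets $C_v\subseteq B$ with the following properties. Call $v$ active on a set of grid points if that set is within distance one of $C_v$.*

*(a) Each $C_v$ is connected by unit steps, and distinct sets $C_u,C_v$ are at distance at least two.*

*(b) Each edge $uv$ has a designated contact square, whose lower right corner lies in one of $C_u,C_v$ and whose upper left corner lies in the other.*

*(c) At most two vertices are active on any block. If two are active, they are adjacent.*

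Let $V(Q)$ be the set of vertices active on the corners of a square $Q$. For $s\in B$ and an independent set $I$, define
$$\sigma(s)=2(s_1+s_2),\qquad \eta_I(s)=\Big(2-\operatorname{dist}\big(s,\textstyle\bigcup_{v\in I}C_v\big)\Big)^+,\qquad h_I=\sigma+2\eta_I,$$
with $\eta_\emptyset=0$. We abbreviate the subscript $\{v\}$ to $v$.

Consider the contact square of an edge $uv$, with lower left corner $s$, where $s+e_1\in C_u$ and $s+e_2\in C_v$. Only $u$ and $v$ are active on it. By Lemma 2(a), its other two corners lie in neither set. Hence

$$\begin{array}{c|cccc}
 & s & s+e_1 & s+e_2 & s+e_1+e_2\\ \hline
h_\emptyset-\sigma(s) & 0&2&2&4\\
h_u-\sigma(s) & 2&6&2&6\\
h_v-\sigma(s) & 2&2&6&6
\end{array}\tag{5}$$

Let $c(s)$ be four times the number of squares in $[0,s_1]\times[0,s_2]$ that are not contact squares. The mixed difference of $c$ is thus $0$ on contact squares and $4$ on all others. Set $K=4L^2+4L+4$ and $M=4K$, and define
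$$g_I(s,z)=c(s)+z\,h_I(s)-\tfrac M2\|s\|^2,\qquad (s,z)\in B\times\{0,1\}.$$
Let $\bar g_I$ be its concave envelope. The conjugate of $\bar g_I$ is
$$\psi_I(p)=\max_{(s,z)\in B\times\{0,1\}}\{g_I(s,z)+p_1s_1+p_2s_2+p_3z\}.\tag{6}$$
Finally, let $\rho(p)$ be the point of $[0,L]^2$ nearest to $(p_1,p_2)/M$.

**LEMMA 3.** *For every independent set $I$, the function $\bar g_I$ is $L^\natural$-concave. Every maximizer in (6) satisfies $|s_i-\rho_i(p)|<1$ for $i=1,2$.*

If $\rho(p)$ lies in a square $Q$, only the corners of $Q$ matter in (6). Therefore
$$\psi_I(p)=\psi_{I\cap V(Q)}(p)\qquad\text{whenever }\rho(p)\in Q.\tag{7}$$
The set $I\cap V(Q)$ has at most one element by Lemma 2(c). It follows that, on all of $\Re^3$,
$$\psi_I-\psi_\emptyset=\sum_{v\in I}(\psi_v-\psi_\emptyset).\tag{8}$$

For any $W\subseteq V$, independent or not, define
$$\varphi_W=N\psi_\emptyset+\sum_{v\in W}(\psi_v-\psi_\emptyset),\qquad f_W(x)=\inf_p\{\varphi_W(p)-p'x\}.\tag{9}$$
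The function in Theorem 1 is $f_G=f_V$.

**LEMMA 4.** *The function $f_W$ has conjugate $\varphi_W$ and domain $S=[0,NL]^2\times[0,N]$. It is the concave envelope of its values at the integer points of $S$, and these values are computable in polynomial time. For each square $Q$, it agrees with $f_{W\cap V(Q)}$ on the prism $NQ\times[0,N]$.*

*Proof of Theorem 1:* Lemma 4 provides the table.

Suppose (a) holds. Choose $\theta_I\ge0$ with $\sum_{I\ni v}\theta_I=1$ for all $v$, and add weight to the empty set so that $\sum_I\theta_I=N$. By (8) and (9),
$$\varphi_V=\sum_I\theta_I\psi_I.$$
The right side is the conjugate of the convolution of the $L^\natural$-concave functions $\theta_I\bar g_I(x/\theta_I)$ with $\theta_I>0$. Polyhedral concave functions are determined by their conjugates, so (b) holds. If $G$ is $N$-colorable, we may use its $N$ color classes with weight one each.

The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (d) are immediate. For (d) $\Rightarrow$ (a), we construct a price diagram such that
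$$\Lambda_w(\varphi_V)=N-w(V)\qquad\text{for every }w.\tag{10}$$
Under (d), Proposition 1 and (10) give $w(V)\le N$ for every admissible $w$, which is (a).

For $s\in B$, write $P(s,\lambda)=(Ms_1,Ms_2,-\lambda)$. Lemma 3 gives
$$\psi_I(P(s,\lambda))=c(s)+\tfrac M2\|s\|^2+(h_I(s)-\lambda)^+.\tag{11}$$
All values of $h_I$ are even. Thus, for $\varphi=\varphi_V$ and an odd integer $\lambda$, both $\Delta^+$ and $\Delta^-$ at $P(s,\lambda)$ equal
$$\kappa(s,\lambda)=N\,\mathbf 1[\sigma(s)>\lambda]+\sum_{v\in V}\mathbf 1[\sigma(s)<\lambda<h_v(s)].$$
Take $\underline p=P((0,0),4L+5)$ and $\bar p=P((L,L),-1)$. At these prices, $\kappa$ equals $0$ and $N$, respectively.

For each vertex $v$, let
$$R_v=\{P(s,\sigma(s)+1),\ P(s,\sigma(s)+3):s\in C_v\}.$$
These prices lie between $\underline p$ and $\bar p$. On $C_v$ we have $h_v=\sigma+4$, and $h_u=\sigma$ for $u\ne v$. Hence $\kappa=1$ throughout $R_v$.

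The two prices associated with the same $s$ are comparable. If $s$ and $\tilde s=s+e_i$ both lie in $C_v$, then $\sigma(s)+3=\sigma(\tilde s)+1$, so
$$P(s,\sigma(s)+3)\le P(\tilde s,\sigma(\tilde s)+1).$$
Since $C_v$ is connected, any two prices in $R_v$ are joined by a path within $R_v$. Every such path has $\ell=0$. Choose any $p_v\in R_v$.

For an edge $uv$, use the notation of (5), put $\lambda=\sigma(s)+5$, and let
$$p_{uv}=P(s+e_1,\lambda)\in R_u,\qquad p_{vu}=P(s+e_2,\lambda)\in R_v.$$
Choose $\pi_{uv}$ within $R_u$ and $\pi_{vu}$ within $R_v$. The four prices in $\Gamma(p_{uv},p_{vu})$ are
$$P(s,\lambda-1),\qquad P(s+e_1+e_2,\lambda),\qquad p_{uv},\qquad p_{vu}.$$
The first two terms of (11) cancel in $\Gamma$, because their mixed differences vanish on a contact square. By (5), the positive parts contribute $0,2,1,1$ to $\varphi_V$ at these four prices. Hence $\Gamma(p_{uv},p_{vu})=0$.

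Every edge term in (3) therefore vanishes, and the remaining terms give (10). The diagram is computable in polynomial time. □

**REMARK 1.** Proposition 1 does not use concavity of $g$, convexity of $D$, or attainment of the maximum. When $\chi_f(G)>N$, the function $f_G$ therefore remains unattainable if these assumptions are dropped, or if one takes the concave envelope of an integer version of (1).

**REMARK 2.** Theorem 1 extends to every $m\ge3$ by fixing the additional coordinates of $x$ at zero. For (d) $\Rightarrow$ (a), set the additional prices to zero and apply Remark 1.

**EXAMPLE 1.** Let $f$ be zero on the pyramid with apex $(0,0,1)$ and base vertices $(0,0,0)$, $(1,0,1)$, $(1,1,2)$, $(0,1,1)$. Up to the order of coordinates, the base is a familiar sum of two $L^\natural$-convex sets (Moriguchi and Murota 2021, Example 3.2). We have
$$f^*(p)=\max\{0,\ p_3,\ p_1+p_3,\ p_2+p_3,\ p_1+p_2+2p_3\}.$$
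The gradient jumps of $f^*$ are the edge vectors of the pyramid. Every edge joins comparable vertices, so $f^*$ is supermodular.

Since $y\le(y\wedge\tilde y)+|y-\tilde y|$, Lemma 1 shows that every finite profit function satisfies
$$\Delta^-(p)\le\Gamma(p,q)+\ell(\pi)$$
for each path $\pi$ from $p$ to $q$. Take the path
$$p=(2,-2,-1),\quad(2,-2,1),\quad(-2,-2,1),\quad(-2,2,1),\quad q=(-2,2,-1).$$
For $f^*$, we have $\Delta^+=\Delta^-=1$ at all five prices, so $\ell(\pi)=0$. Also $\Gamma(p,q)=0+2-1-1=0$. The inequality fails, and $f$ is not a value function.

## 3. Applications

We apply the construction with $N=2$ to odd cycles, and with $N=3$ to graphs that encode a coloring problem.

### 3.1. Conditions involving a bounded number of points

One might hope to complete the description of value functions by adding a few types of inequalities like the one in Example 1. The next theorem shows that any bound on their size leaves the description incomplete.

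**THEOREM 2.** *For every $k\ge1$, there is a polyhedral concave function $f$ on a box $S\subset\Re^3$ with the following properties.*

*(a) The conjugate $f^*$ is not a pointwise limit of profit functions. In particular, $f$ is not a value function.*

*(b) For any points $x^1,\dots,x^k$ and prices $p^1,\dots,p^k$, there is a convolution $\tilde f$ of two $L^\natural$-concave functions, with domain $S$, such that $\tilde f=f$ near every $x^i$ and $\tilde f^*=f^*$ near every $p^i$.*

*Proof:* Let $N=2$, let $G$ be the cycle on $4k+1$ vertices, and put $f=f_G$. The constant weight $1/(2k)$ is admissible and has total greater than two. Theorem 1 gives (a).

For (b), points outside $S$ impose no requirement. For each $x^i\in S$, consider the squares $Q$ with $x^i\in2Q\times[0,2]$. Their prisms cover a neighborhood of $x^i$ in $S$, and their corners lie in one block. For each $p^i$, consider the squares containing $\rho(p^i)$. They cover $\rho(p)$ for all $p$ near $p^i$, and their corners also lie in one block.

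At most $4k$ vertices are active on these blocks. Choose a vertex $u$ active on none of them, and let $W=V\setminus\{u\}$. By Lemma 4, $f_W=f$ near each $x^i$. By (7), $\varphi_W=f^*$ near each $p^i$.

The set $W$ induces a path, so it splits into two independent sets $I$ and $J$. By (8), $\varphi_W=\psi_I+\psi_J$. Thus $f_W$ is the convolution of $\bar g_I$ and $\bar g_J$, and we take $\tilde f=f_W$. □

Consequently, $f$ passes every test that inspects arbitrarily small neighborhoods of $k$ points and $k$ prices and accepts all value functions. The same phenomenon occurs without kinks or a bounded domain.

**COROLLARY 1.** *For every $k\ge1$, there is a differentiable, strongly concave function $f:\Re^3\to\Re$ that is not a pointwise limit of value functions, but agrees near any $k$ points with some convolution of two real-valued $L^\natural$-concave functions.*

In the plane, such convolutions are again $L^\natural$-concave (Chen et al. 2013, Corollary 3(c)), so conditions on at most four points describe them.

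### 3.2. Recognizing value functions

Deciding whether a planar graph is 3-colorable is NP-complete (Garey et al. 1976). The following reduction puts this problem in the form that Theorem 1 requires.

**LEMMA 5.** *From a planar graph $H$ with at least one edge, one can construct in polynomial time a planar graph $G$ and rational weights $w\ge0$ with $w(V)>3$ such that:*

*(a) if $H$ is 3-colorable, then so is $G$;*

*(b) if $H$ is not 3-colorable, then $w$ is admissible.*

**THEOREM 3.** *Let $f$ be the concave envelope of an explicitly given rational table on the integer points of a box in $\Re^m$. Deciding whether $f$ is a value function takes polynomial time for $m=2$ and is NP-hard for $m=3$. Hardness holds even under the promise that either $f$ is a convolution of three $L^\natural$-concave functions, or $f^*$ is not a pointwise limit of profit functions.*

*Proof:* Let $m=2$. By the theorem of Chen et al. (2013) and the choice $A=I$, the function $f$ is a value function exactly when it is supermodular. This is automatic if the box has empty interior. Otherwise, compute the linear pieces of $f$ by a convex hull computation in $\Re^3$.

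The mixed distributional derivative of $f$ is carried by the interior edges between these pieces. On an edge with normal $\nu$, its density is a positive multiple of $-\nu_1\nu_2$. Hence $f$ is supermodular exactly when $\nu_1\nu_2\le0$ on every interior edge, which can be checked in polynomial time.

For $m=3$, apply Lemma 5 and then Theorem 1 with $N=3$. If $H$ is 3-colorable, then $f_G$ is a convolution of three $L^\natural$-concave functions. Otherwise $\chi_f(G)\ge w(V)>3$, and $f_G^*$ is not a pointwise limit of profit functions. □

Unless P = NP, every property that holds for all value functions with three parameters and is testable on such tables in polynomial time must therefore also hold for some function that is not a value function.

### 3.3. Deciding whether an inequality is preserved

Given rational prices $p^1,\dots,p^r\in\Re^m$ and rational coefficients $\alpha_i$, call the inequality
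$$\sum_{i=1}^r\alpha_i\,\varphi(p^i)\ge0\tag{12}$$
*preserved* if it holds for every profit function that is finite at these prices.

**THEOREM 4.** *Deciding whether (12) is preserved takes polynomial time for $m=2$ and is coNP-hard for $m=3$.*

*Proof:* For $m=3$, take $G$ and $w$ from Lemma 5, and use the diagram from the proof of Theorem 1 with $N=3$. The inequality $\Lambda_w(\varphi)\ge0$ has the form (12) and is computable in polynomial time. If $H$ is not 3-colorable, it is preserved by Proposition 1. If $H$ is 3-colorable, then $f_G$ is a convolution of three $L^\natural$-concave functions, and (10) gives $\Lambda_w(f_G^*)=3-w(V)<0$.

For $m=2$, let $T=T_1\times T_2$ be the smallest product set containing the given prices. It has at most $r^2$ points. Let $\mathcal K$ be the cone of supermodular tables $\tau:T\to\Re$ for which there are vectors $x_p$ with
$$\tau(q)\ge\tau(p)+x_p'(q-p)\qquad(p,q\in T).\tag{13}$$
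Validity of (12) on $\mathcal K$ can be decided by a linear program of polynomial size. We claim that it is equivalent to preservation.

Finitely generated functions are convex and supermodular, so their restrictions to $T$ lie in $\mathcal K$. Validity on $\mathcal K$ therefore implies preservation.

Conversely, take $\tau\in\mathcal K$ and define the concave function $f(x)=\min_{p\in T}\{\tau(p)-p'x\}$ on $\Re^2$. Then
$$-f(x_1,-x_2)=\max_q\{q'x-\tau(q_1,-q_2):(q_1,-q_2)\in T\}.$$
The maximand is supermodular in $(q,x)$, so the left side is supermodular by Topkis's theorem. Hence $f$ is supermodular, and it is a value function with $A=I$. For $p\in T$, we have $f(x)+p'x\le\tau(p)$, with equality at $x_p$ by (13). Thus $f^*=\tau$ on $T$, and every preserved inequality holds for $\tau$. □

## 4. Conclusion

With two parameters, concavity and supermodularity describe the polyhedral value functions of problem (1) completely. With three, value functions satisfy further restrictions indexed by graphs. No family of conditions on a bounded number of points captures these restrictions, and no polynomial-time test does so unless P = NP.

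These results concern exact descriptions. They leave room for useful sufficient conditions on particular constraint matrices, and they do not rule out tractable approximate descriptions. It also remains open whether recognition is NP-hard for convolutions of just two $L^\natural$-concave functions on $\Re^3$.

## Appendix

### Proof of Lemma 2

Every planar graph has a visibility drawing with integer coordinates of size $O(|V|)$, computable in polynomial time (Rosenstiehl and Tarjan 1986, Tamassia and Tollis 1986). In such a drawing, vertices are disjoint horizontal segments, called bars. Each edge is a vertical segment that joins the bars of its endpoints and meets no other bar.

Scale the drawing by $20$ and extend each bar one unit to the left. Suppose an edge runs in column $t$ from $u$ at height $b$ to $v$ at height $\tilde b\ge b+20$. Give $u$ the arm $\{t\}\times[b,b+10]$, and give $v$ the arm $\{t-1\}\times[b+11,\tilde b]$. Let $C_v$ consist of the integer points on the bar and arms of $v$. These sets are connected. The two arms of an edge are at distance two, and $[t-1,t]\times[b+10,b+11]$ is its contact square.

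We claim that any other two pieces (bars or arms) belonging to different vertices are at distance at least $10$. If they come from disjoint segments of the scaled drawing, their distance is at least $18$. Otherwise, their segments meet on the bar of some vertex $v$. The segments are then either that bar and an incident edge, or two edges leaving it in opposite directions. In both cases, the pieces lie weakly on opposite sides of the line through the bar. At least one is an arm not belonging to $v$, and it stays at distance at least $10$ from that line. This proves the claim, and hence (a) and (b).

A block has diameter at most four. Any two pieces within distance one of it are therefore within distance six of each other. If they belong to different vertices, they must be the two arms of one edge. Each arm belongs to only one edge, so three vertices cannot be active. This proves (c). Finally, translate the drawing into $\{0,\dots,L\}^2$. □

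### Proof of Lemma 3

The function $\eta_I$ changes by at most one along a unit step. Hence $h_I$ is increasing, and its mixed difference on any square is at least $-4$. On a contact square, $h_I$ is given by one of the rows of (5), so its mixed difference is zero. Both $c$ and $c+h_I$ thus have non-negative mixed differences on every square. Together with monotonicity of $h_I$, this shows that $g_I$ has increasing differences in each pair of variables, and is therefore supermodular.

We use the following fact (Murota 2003, Chapter 7, in particular Theorems 7.7 and 7.26). A function $g$ on the integer points of a box has an $L^\natural$-concave envelope if, for all $x,\tilde x$,
$$g(x)+g(\tilde x)\le g\big(\lceil(x+\tilde x)/2\rceil\big)+g\big(\lfloor(x+\tilde x)/2\rfloor\big).$$
If $x$ and $\tilde x$ differ by at most one in every coordinate, this inequality for $g_I$ is supermodularity. Otherwise, one of the first two coordinates differs by at least two. Passing to the rounded midpoints then increases the sum of the quadratic terms by at least $M$. Since $0\le c+zh_I\le K$, the other terms decrease by at most $2K<M$. This proves $L^\natural$-concavity.

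Next suppose $s_i\ge\rho_i(p)+1$. Then $s_i\ge1$ and $\rho_i(p)<L$, so $p_i\le M\rho_i(p)$. Decreasing $s_i$ by one increases the objective in (6) by at least
$$M(s_i-\tfrac12)-p_i-K\ge M/2-K>0.$$
Similarly, if $s_i\le\rho_i(p)-1$, then $s_i\le L-1$ and $p_i\ge M\rho_i(p)$. Increasing $s_i$ by one gains at least $p_i-M(s_i+\frac12)-K>0$. Neither case can occur at a maximizer. □

### Proof of Lemma 4

If $|W|\le2$, then $\varphi_W$ is a sum of $N$ functions of the form $\psi_v$ or $\psi_\emptyset$, because $N\ge2$. In this case $f_W$ is the convolution of the corresponding envelopes. Its domain is $S$, and each of its values is given by a linear program of polynomial size.

Now let $W$ be arbitrary and fix $p$. Choose a block containing the corners of all squares that contain $\rho(p)$, and let $U$ be the set of vertices active on it. By (7) and continuity of $\rho$, we have $\varphi_W=\varphi_{W\cap U}$ near $p$, where $|W\cap U|\le2$. Thus $\varphi_W$ is locally convex, and hence convex.

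This local description also shows that $\varphi_W$ has finitely many affine pieces, whose gradients are integer points of $S$. By conjugacy, $f_W$ is the concave envelope of finitely many values at integer points of $S$, and $f_W^*=\varphi_W$.

Fix a square $Q$, put $W_Q=W\cap V(Q)$, and take $x\in\operatorname{int}(NQ)\times[0,N]$. Since $f_{W_Q}$ is polyhedral with domain $S$, there is a price $p$ with $x\in\partial\varphi_{W_Q}(p)$. By Lemma 3,
$$\partial\varphi_{W_Q}(p)\subseteq N\tilde Q\times[0,N]$$
for every square $\tilde Q$ containing $\rho(p)$. Hence $Q$ is the only such square, and (7) gives $\varphi_W=\varphi_{W_Q}$ near $p$. It follows that $x\in\partial\varphi_W(p)$ and
$$f_W(x)=\varphi_W(p)-p'x=f_{W_Q}(x).$$
Polyhedral functions have closed domains and are continuous on them, so equality extends to the whole prism. The prisms cover $S$. This identifies the domain of $f_W$ and reduces the computation of each value to the case $|W|\le2$. □

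### Proof of Corollary 1

Use the cycle and weights from Theorem 2, with $N=2$. For $\varepsilon>0$, define
$$g_I^\varepsilon(x)=\max_y\Big\{\bar g_I(y)-\frac\varepsilon2\|y\|^2-\frac1{2\varepsilon}\|x-y\|^2\Big\}.$$
This function is real-valued and concave. Replacing $(x,y)$ by $(x-te,y-te)$ makes the maximand supermodular in $(x,y,t)$, so $g_I^\varepsilon$ is $L^\natural$-concave by Topkis's theorem. Its conjugate is
$$\psi_I^\varepsilon(p)=\min_q\Big\{\psi_I(q)+\frac1{2\varepsilon}\|p-q\|^2\Big\}+\frac\varepsilon2\|p\|^2.$$
This is strongly convex, has a Lipschitz gradient, and tends pointwise to $\psi_I$ as $\varepsilon\to0$. Since $\psi_I$ is $(2L+1)$-Lipschitz, the minimizing $q$ is within $\varepsilon(2L+1)$ of $p$. Assume that this bound is at most $M/4$.

Given $p^0$, let $U$ be the set of vertices active on the block centered at a grid point nearest to $\rho(p^0)$. By (7), $\psi_I=\psi_{I\cap U}$ within distance $M/2$ of $p^0$. Hence $\psi_I^\varepsilon=\psi_{I\cap U}^\varepsilon$ within distance $M/4$ of $p^0$, and (8) holds for the smoothed functions.

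Define $\varphi_W^\varepsilon$ and $f_W^\varepsilon$ by (9), using $\psi_I^\varepsilon$ in place of $\psi_I$. Locally, $\varphi_W^\varepsilon$ is a sum of two smoothed functions. It is therefore strongly convex with a Lipschitz gradient. Consequently, $f=f_V^\varepsilon$ is real-valued, differentiable and strongly concave, with conjugate $\varphi_V^\varepsilon$. By (10), we can fix $\varepsilon$ small enough that $\Lambda_w(f^*)<0$.

Suppose value functions $f_j$ converge pointwise to $f$. By concavity, they are eventually finite on each bounded set, and the convergence is uniform there (Rockafellar 1970, Theorem 10.8). For fixed $p$, choose a sphere about the origin on which $f(x)+p'x<f(0)-1$. For large $j$, concavity confines the supremum of $f_j(x)+p'x$ to the enclosed ball. Hence $f_j^*(p)\to f^*(p)$ for every $p$, contradicting Proposition 1.

Finally, given $x^1,\dots,x^k$, let $p^i$ minimize $\varphi_V^\varepsilon(p)-p'x^i$. Delete a vertex that is inactive on the $k$ blocks associated above with these prices, and call the remaining set $W$. Then $\varphi_W^\varepsilon=\varphi_V^\varepsilon$ near each $p^i$. The minimizing price depends continuously on $x$, and a local minimum of a convex function is global. Thus $f_W^\varepsilon=f$ near each $x^i$. Splitting $W$ into independent sets $I,J$ gives $\varphi_W^\varepsilon=\psi_I^\varepsilon+\psi_J^\varepsilon$, so $f_W^\varepsilon$ is the convolution of $g_I^\varepsilon$ and $g_J^\varepsilon$. □

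### Proof of Lemma 5

Delete the isolated vertices of $H$ and fix a plane embedding. Replace each edge by three parallel edges labeled $0,1,2$.

Replace each vertex $u$, of original degree $d$, by a strip with vertices $u_0,\dots,u_{18d}$ and all edges $u_iu_{i+1}$ and $u_iu_{i+2}$. Label $u_i$ by $i\bmod3$. The strip has a plane drawing in which the vertices of even index appear in order on the outer boundary. Divide $u_0,u_2,\dots,u_{18d-2}$ into $3d$ consecutive groups of three. Each group contains all three labels.

Assign the $3d$ edges around $u$ to these groups in cyclic order, and attach each edge to the vertex of its group that has the same label. The resulting graph $G$ is planar.

Call three consecutive vertices of a strip a *strip triangle*, and let $t>1$ be the number of strip triangles. Let $w_v$ be the number of strip triangles containing $v$, divided by $t-1$. Then $w(V)=3t/(t-1)>3$.

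If $\gamma$ is a proper coloring of $H$ by residues modulo three, color $u_i$ with $i+\gamma(u)$. This properly colors each strip. An edge between two strips joins equal labels, so its endpoints also receive different colors. This proves (a).

Suppose an independent set $I$ meets every strip triangle. It then contains exactly one of any three consecutive vertices of a strip. Its intersection with the strip of $u$ is therefore an entire label class, say $\gamma(u)$. Adjacent vertices of $H$ have different values of $\gamma$, since otherwise $I$ would contain both ends of the connecting edge with that label. Thus $H$ is 3-colorable.

If $H$ is not 3-colorable, every independent set consequently meets at most $t-1$ strip triangles, each in one vertex. Its weight is at most one, which proves (b). □
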